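\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\I}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}

\title{FIRMLY NONEXPANSIVE-LIKE MAPPINGS WITH MORE THAN ONE EXPONENT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how the firmly nonexpansive-like mappings used in split common fixed point problems depend on the exponent $p$ of the duality mapping. In smooth, strictly convex and reflexive Banach spaces, we determine all mappings that admit every $p>1$. In Hilbert spaces, we prove that any two admissible exponents $p_1<p_2$ improve the rate of asymptotic regularity of the Picard iteration from $O(n^{-1/2})$ to $o(1/n)$. The worst-case length of the $n$th step has exact order $1/(\sqrt n+(p_2-p_1)n)$. No potential or sector condition is assumed. Finally, examples show that the admissible exponents can form any relatively closed subinterval of $(1,\infty)$.
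\end{abstract}

\noindent\textbf{MSC.} 47H05, 47H09, 47H10, 47J25.

\section{Introduction}

The split feasibility problem of Censor and Elfving \cite{CE} asks for a point of one closed convex set whose image under a linear operator lies in another. In 2009, Censor and Segal \cite{CS} replaced the two sets by fixed point sets, which gives the split common fixed point problem (for short, SCFPP). In Banach spaces this problem calls for a class of mappings containing the metric projections. Aoyama, Kohsaka and Takahashi \cite{AKT} defined such a class through the normalized duality mapping: the mappings of type (P), also called firmly nonexpansive-like.

In 2020, Zhou, Tan and Li \cite{ZTL} treated the SCFPP in $p$-uniformly convex and uniformly smooth spaces by an inertial shrinking projection algorithm. Its splitting step is
\begin{equation}\label{step}
z_n=J^q_{E_1^*}\bigl(J^p_{E_1}w_n-\gamma_nA^*J^p_{E_2}(I-S)Aw_n\bigr),
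\end{equation}
where $A:E_1\to E_2$ is bounded and linear, $J^p$ is the duality mapping with gauge $t^{p-1}$, and $1/p+1/q=1$. The mapping $S$ is taken from the class of all $T$ such that
\begin{equation}\label{fnl}
\langle Tx-Ty,\ J^p(x-Tx)-J^p(y-Ty)\rangle\ge0\qquad\text{for all }x,y.
\end{equation}

The space does not determine $p$, because a $p$-uniformly convex space is $p'$-uniformly convex for every $p'>p$. The two examples in \cite{ZTL}, metric projections and $x\mapsto x/4$, satisfy \eqref{fnl} for every $p$, and it is remarked there that \eqref{fnl} is firm nonexpansiveness in a Hilbert space. In dimension at least two, that remark needs $p=2$. Indeed, Laude and Patrinos \cite[Example 4.2]{LP} observed that a plane rotation through a right angle stops being monotone when it is composed with $J^4$. This suggests a question: \emph{which mappings satisfy \eqref{fnl} for every exponent, and what is gained from just two?}

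For one exponent the behaviour in Hilbert spaces is well understood. The iteration $x_n=Tx_{n-1}$ is then an instance of Luque's nonlinear proximal point algorithm; see \cite[Section 4.1]{LP}. For $p=2$, Br\'ezis and Lions \cite{BL} proved in 1978 that $\|x_{n-1}-x_n\|=O(n^{-1/2})$ when $T$ has a fixed point. More recently, Gu and Yang \cite{GY} found the exact worst case, which has this order. The faster rate $O(1/n)$ is classical for proximity operators \cite{Gu}, where the proof rests on the decrease of a convex function. To our knowledge, the set of exponents of a given mapping has not been studied.

The results of this paper are as follows.
\begin{enumerate}[(I)]
\item In every smooth, strictly convex and reflexive space, a mapping that admits all exponents is a metric projection relaxed by a function of the distance, or else acts along a single direction (Theorem \ref{class}).
\item In a Hilbert space, two distinct exponents and a fixed point force $\sum_n n\|x_{n-1}-x_n\|^2<\infty$, and hence the rate $o(1/n)$ (Theorem \ref{main}). The worst case has order $1/(\sqrt n+(p_2-p_1)n)$, which describes the whole transition from one exponent to two (Corollary \ref{sharp}).
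\item The admissible exponents form a relatively closed subinterval of $(1,\infty)$, and every such interval occurs in the Euclidean plane (Section 5).
\end{enumerate}
As an application, we obtain the $o(1/n)$ rate of the proximal point algorithm and a regularizing effect for a class of monotone operators that need not be subdifferentials, or even angle-bounded. The next section collects the notation and the elementary lemmas.

\section{Preliminaries}

Throughout, $E\neq\{0\}$ is a smooth, strictly convex and reflexive real Banach space, and $H$ is a real Hilbert space. We write $F(T)$ for the fixed point set of $T$, and $t_+=\max\{t,0\}$.

For $v\ne0$, let $j(v)$ be the unique unit functional with $\langle v,j(v)\rangle=\|v\|$, and put $j(0)=0$. Then $J^pv=\|v\|^{p-1}j(v)$, and $J^p$ is a strictly monotone bijection of $E$ onto $E^*$. By strict convexity, for $v\ne0$,
\begin{equation}\label{strict}
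\langle w,j(v)\rangle\ge\|w\|\quad\Longleftrightarrow\quad w\in[0,\infty)v.
\end{equation}
If $C$ is nonempty, closed and convex, its metric projection $P_Cx$ is the unique $z\in C$ such that
\begin{equation}\label{proj}
\langle z-c,j(x-z)\rangle\ge0\qquad\text{for all }c\in C.
\end{equation}

\begin{definition}
For $T:E\to E$, let $\I(T)$ be the set of $p\in(1,\infty)$ for which \eqref{fnl} holds. Its elements are the \emph{admissible exponents} of $T$. We also put
\[
G(T)=\{(Tw,w-Tw):w\in E\},\qquad B_p=\{(x,J^pd):(x,d)\in G(T)\}.
\]
\end{definition}

Thus $p\in\I(T)$ exactly when $B_p$ is monotone. With $R=I-T$, $r(x)=\|Rx\|$ and $\nu_x=j(Rx)$, condition \eqref{fnl} reads
\begin{equation}\label{pair}
r(x)^{p-1}\langle Tx-Ty,\nu_x\rangle\ge r(y)^{p-1}\langle Tx-Ty,\nu_y\rangle .
\end{equation}
If $\I(T)\ne\emptyset$, then $F(T)$ is closed and convex \cite[Section 2]{ZTL}.

\begin{lemma}\label{basic}
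\begin{enumerate}[(I)]
\item $\I(T)$ is a relatively closed subinterval of $(1,\infty)$, possibly empty.
\item If $p\in\I(T)$, then $B_p$ is maximal monotone.
\item If $G\subset E\times E$ and $\{(x,J^pd):(x,d)\in G\}$ is maximal monotone for some $p>1$, then $G=G(T)$ for a mapping $T:E\to E$.
\end{enumerate}
\end{lemma}

\begin{proof}
(I) Fix $x,y$. If $r(x)r(y)=0$, the validity of \eqref{pair} does not depend on $p$. Otherwise divide by $r(y)^{p-1}$. The left side becomes continuous and monotone in $p$, and the right side becomes constant. So $\I(T)$ is an intersection of relatively closed intervals.

(II) Let $(y,J^pd)$ be monotonically related to $B_p$, and put $w=y+d$. Since $Tw-y=d-Rw$, we get $\langle d-Rw,J^pRw-J^pd\rangle\ge0$. Strict monotonicity gives $Rw=d$ and $Tw=y$.

(III) Call the operator $B$. By Browder's surjectivity theorem \cite{Bro}, the inclusion $0\in Bx+J^p(x-w)$ has a solution $x$ for every $w$. It is unique by strict monotonicity, and we put $Tw=x$.
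\end{proof}

For an orbit of $T$ we always write
\[
x_n=T^nx_0,\qquad d_n=x_{n-1}-x_n,\qquad s_n=\|d_n\|\qquad(n\ge1),
\]
so that $(x_n,d_n)\in G(T)$.

\begin{lemma}\label{orbit}
If $\I(T)\ne\emptyset$, then $\{s_n\}$ is nonincreasing. If moreover $E=H$ and $u\in F(T)$, then $\langle d_n,x_n-u\rangle\ge0$,
\begin{equation}\label{fejer}
\|x_{n-1}-u\|^2-\|x_n-u\|^2=s_n^2+2\langle d_n,x_n-u\rangle,
\end{equation}
and $s_n\le\|x_0-u\|/\sqrt n$.
\end{lemma}

\begin{proof}
Condition \eqref{fnl} for $x_{n-1},x_n$ gives $s_{n+1}^p\le s_{n+1}s_n^{p-1}$. For $x_{n-1},u$ it gives $\langle d_n,x_n-u\rangle\ge0$. Identity \eqref{fejer} is the expansion of a square, and summing it gives $ns_n^2\le\|x_0-u\|^2$.
\end{proof}

The next lemma is a standard consequence of Minty's theorem \cite{Mi}, which says that $I+\lambda B$ is onto $H$ when $B$ is maximal monotone and $\lambda>0$. It is the graph form of Zarantonello's inequality for nonexpansive mappings \cite{Za}.

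\begin{lemma}\label{minty}
Let $B$ be maximal monotone in $H$, let $(x,a),(y,b)\in B$, $\tau\in(0,1)$ and $\lambda>0$. Then there is $e\in H$ such that
\[
(z,c):=\bigl(\tau x+(1-\tau)y+\lambda e,\ \tau a+(1-\tau)b-e\bigr)\in B
\]
and
\[
\tau\langle a-c,x-z\rangle+\lambda\|e\|^2\le\tau(1-\tau)\langle a-b,x-y\rangle .
\]
\end{lemma}

\begin{proof}
Choose $(z,c)\in B$ with $z+\lambda c=\tau(x+\lambda a)+(1-\tau)(y+\lambda b)$. It has the stated form, and expansion gives
\[
\tau\langle a-c,x-z\rangle+(1-\tau)\langle b-c,y-z\rangle=\tau(1-\tau)\langle a-b,x-y\rangle-\lambda\|e\|^2 .
\]
The second term on the left is nonnegative.
\end{proof}

\section{Main Results}

We begin in the Banach space $E$. Exponents close to $1$ force all orbits to be straight.

\begin{lemma}\label{straight}
Let $T:E\to E$ satisfy $\inf\I(T)=1$. Then one of the following holds:
\begin{enumerate}[(I)]
\item $F(T)=\emptyset$, and there is a unit vector $v$ with $Rx\in(0,\infty)v$ for all $x$;
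\item $C=F(T)\neq\emptyset$, and for every $x$ the sequence $\{T^nx\}$ moves monotonically along the segment $[x,P_Cx]$ and converges strongly to $P_Cx$.
\end{enumerate}
\end{lemma}

\begin{proof}
Letting $p\downarrow1$ in \eqref{pair}, we obtain
\begin{equation}\label{one}
\langle Tx-Ty,\nu_x-\nu_y\rangle\ge0\qquad\text{for all }x,y.
\end{equation}
Let $x\notin F(T)$ and $v=Rx/r(x)$. For $y=Tx$, inequality \eqref{one} says that $\langle Ry,j(v)\rangle\ge\|Ry\|$. Hence $Ry\in[0,\infty)v$ by \eqref{strict}. By induction $T^nx=x-\tau_nv$, where $\tau_n\uparrow\tau\in(0,\infty]$.

Suppose that $\tau=\infty$. Then no iterate is fixed, and \eqref{one} gives
$\langle x-\tau_nv-Ty,j(v)-\nu_y\rangle\ge0$ for every $y$ and $n\ge1$. Dividing by $\tau_n$ and passing to the limit, we get $\langle v,\nu_y\rangle\ge1$. So $Ry\in(0,\infty)v$ for every $y$, which is (I).

Suppose that $\tau<\infty$, and put $z=x-\tau v$. Then $T^nx\to z$ and $r(T^nx)\to0$. For a fixed $p\in\I(T)$, condition \eqref{pair} for the pair $T^nx,z$ gives $0\ge r(z)^p$ in the limit. Thus $z\in F(T)$. If $c\in F(T)$, then \eqref{one} gives $\langle T^{n+1}x-c,j(v)\rangle\ge0$ whenever $T^nx\notin F(T)$. Taking the last such $n$, or the limit, we obtain $\langle z-c,j(v)\rangle\ge0$. By \eqref{proj}, $z=P_{F(T)}x$.
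\end{proof}

Call a real function $\varphi$ on an interval \emph{firm} if it is nondecreasing and $1$-Lipschitz.

\begin{theorem}\label{class}
A mapping $T:E\to E$ satisfies $\I(T)=(1,\infty)$ if and only if it has one of the following forms:
\begin{enumerate}[(I)]
\item there are a nonempty closed convex set $C$ and a firm function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ such that $T=I$ on $C$ and
\[
Tx=x-\varphi\bigl(\dist(x,C)\bigr)\frac{x-P_Cx}{\|x-P_Cx\|}\qquad(x\notin C);
\]
\item there are a unit vector $v$ and a firm function $\varphi$ on $\R$ such that
\[
Tx=x-\varphi\bigl(\langle x,j(v)\rangle\bigr)v\qquad(x\in E).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $\|v\|=1$, $Rx=kv$ and $Ry=k'v$, then \eqref{fnl} for this pair is equivalent, whatever $p$ is, to
\begin{equation}\label{line}
(k-k')^2\le(k-k')\langle x-y,j(v)\rangle .
\end{equation}
So the mappings in (II) admit every exponent. Conversely, if $\I(T)\ne\emptyset$ and $R(E)\subset\R v$, then \eqref{line} shows that $T$ has the form (II).

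Let $T$ have the form (I), and put $m(x)=\|Tx-P_Cx\|$. Both $r(x)$ and $m(x)$ are nondecreasing functions of $\dist(x,C)$. If $r(x)>0$, then $\nu_x=j(x-P_Cx)$, and \eqref{proj} gives
\[
\langle Tx-Ty,\nu_x\rangle=m(x)+\langle P_Cx-P_Cy,\nu_x\rangle-\langle Ty-P_Cy,\nu_x\rangle\ge m(x)-m(y).
\]
Using this also with $x$ and $y$ exchanged, we see that the left side of \eqref{fnl} is at least $(r(x)^{p-1}-r(y)^{p-1})(m(x)-m(y))\ge0$.

It remains to treat a mapping with $\I(T)=(1,\infty)$ for which $R(E)$ lies in no one-dimensional subspace. By Lemma \ref{straight}, $C=F(T)$ is nonempty, and $Rx$ is a positive multiple of $x-P_Cx$ for $x\notin C$. After a translation, $0\in C$. If $r(x)>r(y)$, then letting $p\to\infty$ in \eqref{pair} gives $\langle Tx-Ty,\nu_x\rangle\ge0$. Since $Tx-Ty=x-y-Rx+Ry$, it follows that
\begin{equation}\label{infty}
r(x)>r(y)\quad\Longrightarrow\quad r(x)-r(y)\le\langle x-y,\nu_x\rangle .
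\end{equation}
In particular, $r$ is $1$-Lipschitz.

Fix $\delta>0$, and let $K=\{x:\dist(x,C)\le\delta\}$ and $\Sigma=\{x:\dist(x,C)=\delta\}$. We claim that $r$ is constant on $\Sigma$. By \eqref{proj}, for $x\in\Sigma$,
\begin{equation}\label{support}
\max_{y\in K}\langle y,\nu_x\rangle=\langle x,\nu_x\rangle\ge\delta .
\end{equation}
The Minkowski functional $\mu$ of $K$ is Lipschitz, because $K$ contains a ball about $0$. By \eqref{support}, for each $x\in\Sigma$ we have $\mu(x)=1$, and $\mu>0$ on the half-space $\{w:\langle w,\nu_x\rangle>0\}$. Moreover, $w/\mu(w)\in\Sigma$ whenever $\mu(w)>0$.

Let $x,y\in\Sigma$ with $\nu_x\ne-\nu_y$. Choose $w$ at which both functionals are positive. Then $\mu>0$ on $[x,w]\cup[w,y]$. Dividing this polygonal path by $\mu$ gives a Lipschitz path $\gamma:[0,1]\to\Sigma$ from $x$ to $y$, lying in a finite-dimensional subspace. At almost every $t$, both $\gamma$ and $r\circ\gamma$ are differentiable. At such a point, \eqref{support} gives $\langle\gamma'(t),\nu_{\gamma(t)}\rangle=0$, and then \eqref{infty} gives
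\[
\bigl(r(\gamma(t))-r(\gamma(t'))\bigr)_+=o(|t'-t|)\qquad(t'\to t).
\]
Hence $(r\circ\gamma)'=0$ almost everywhere, and $r(x)=r(y)$.

Now let $\nu_x=-\nu_y$. There is $z$ with $Rz\notin\R\,Rx$, and so $\nu_z\ne\pm\nu_x$. Moving $z$ along the open ray from $P_Cz$ through $z$ changes neither $P_Cz$ nor $\nu_z$. We may therefore take $z\in\Sigma$, and the previous case gives $r(x)=r(z)=r(y)$.

The claim shows that $r=\varphi(\dist(\cdot,C))$ with $\varphi(0)=0$. Applying \eqref{line} on one such ray, together with its endpoint, shows that $\varphi$ is firm.
\end{proof}

\begin{remark}
The two examples of \cite{ZTL} correspond to $\varphi(t)=t$, and to $C=\{0\}$ with $\varphi(t)=3t/4$. In a Hilbert space, the mappings in (I) are the familiar proximity operators of convex functions of the distance to $C$ \cite[Chapter 24]{BC}.
\end{remark}

We turn to two exponents. Until the end of the proof of Theorem \ref{main}, the following conditions are in force:
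\begin{enumerate}[(1)]
\item $T:H\to H$ is defined on the whole Hilbert space $H$;
\item $p_1<p_2$ belong to $\I(T)$;
\item $\eta=(p_2-p_1)/(p_2-1)\in(0,1)$ and $M=1100\,p_2/\eta$.
\end{enumerate}
Here $J^pd=\|d\|^{p-2}d$, so $B_{p_1}$ is obtained from $B_{p_2}$ by replacing each nonzero value $a$ with $\|a\|^{-\eta}a$.

If two values have equal norms, the second exponent says nothing new about that pair directly. Their midpoint, however, has smaller norm, and maximality supplies a point of the graph near the midpoint. This gives a strengthened form of monotonicity.

\begin{lemma}\label{key}
If $(x,a),(y,b)\in B_{p_2}$, $a\ne0$ and $\|b\|\le\|a\|$, then
\[
\langle a-b,x-y\rangle\ge\frac\eta6\,\frac{\langle a,a-b\rangle}{\|a\|^2}\,\langle a,x-y\rangle_+ .
\]
\end{lemma}

\begin{proof}
Multiplying the values of both operators by positive constants, we may assume that $\|a\|=1$. Put
\[
\delta=\langle a-b,x-y\rangle,\qquad\kappa=\langle a,a-b\rangle\ge0,\qquad h=\langle a,x-y\rangle .
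\]
Since $\delta\ge0$, we may assume that $\kappa,h>0$. From $\|b\|\le1$ we get $\|a-b\|^2\le2\kappa$. Therefore
\[
\Bigl\|\frac{a+b}2\Bigr\|^2=1-\kappa+\frac{\|a-b\|^2}4\le1-\frac\kappa2\le\Bigl(1-\frac\kappa4\Bigr)^2 .
\]
Apply Lemma \ref{minty} to $B_{p_2}$ with $\tau=1/2$ and $\lambda=2h/\kappa$, and write $\|e\|=\kappa\sigma/4$. The resulting point $(z,c)\in B_{p_2}$ satisfies
\begin{equation}\label{mid}
\delta\ge2\langle a-c,x-z\rangle+\tfrac12\kappa h\sigma^2,
\end{equation}
\[
1-\|c\|\ge\tfrac14\kappa(1-\sigma),\qquad\langle a,x-z\rangle\ge\tfrac12h(1-\sigma).
\]
If $\sigma\ge1$, then \eqref{mid} gives $\delta\ge\kappa h/2$, which suffices.

Let $\sigma<1$. Monotonicity of $B_{p_1}$ gives $\langle c,x-z\rangle\le\|c\|^\eta\langle a,x-z\rangle$; this is trivial when $c=0$. Since $1-t^\eta\ge\eta(1-t)$ on $[0,1]$,
\[
\langle a-c,x-z\rangle\ge\eta(1-\|c\|)\langle a,x-z\rangle\ge\tfrac18\eta\kappa h(1-\sigma)^2 .
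\]
Now \eqref{mid} yields $\delta\ge\eta\kappa h\bigl(\frac14(1-\sigma)^2+\frac12\sigma^2\bigr)\ge\frac16\eta\kappa h$.
\end{proof}

A \emph{block} of an orbit is a set of indices $N=\{n,\dots,n+L-1\}$, where $n,L\ge1$, such that $s:=s_n>0$ and $s_i\ge s/2$ for all $i\in N$. The next lemma says that an orbit cannot wind for long within a block. In its proof, the sum $\sum_k k^{-2}\|x_i-x_{i+k}\|^2$ takes the place of the missing objective function.

\begin{lemma}\label{block}
Let $N$ be a block and $D=\operatorname{diam}\{x_{n-1},\dots,x_{n+L-1}\}$. Then $Ls\le MD$.
\end{lemma}

\begin{proof}
Put $K=\lceil4D/s\rceil$. Since $D\ge s$, we have $Ks\le5D$. So we may assume that $L>K$. Write $\psi_{i,k}=\frac12\|x_i-x_{i+k}\|^2$.

Fix $i$ with $n\le i\le n+L-1-K$. For $0\le k\le K$, put
\[
f_k=\frac{\langle d_i,x_i-x_{i+k}\rangle}{s_i^2},\qquad g_k=1-\frac{\langle d_i,d_{i+k}\rangle}{s_i^2}.
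\]
Then $0\le g_k\le2$ and $f_k=k-(g_1+\dots+g_k)\le k$.

Let $1\le k\le K$, $\theta=s_{i+k}/s_i\in(0,1]$ and $\tilde d=\theta^{p_2-2}d_{i+k}$. Apply Lemma \ref{key} to $(x_i,J^{p_2}d_i)$ and $(x_{i+k},J^{p_2}d_{i+k})$, and divide by $s_i^{p_2-2}$. This gives
\[
\langle d_i-\tilde d,x_i-x_{i+k}\rangle\ge\frac\eta6\langle d_i,d_i-\tilde d\rangle(f_k)_+ .
\]
By Bernoulli's inequality,
\[
\|\tilde d-d_{i+k}\|=s_i|\theta^{p_2-1}-\theta|\le|p_2-2|(s_i-s_{i+k}).
\]
Using $\|x_i-x_{i+k}\|\le ks_i$ and $s_i(s_i-s_{i+k})\le s_i^2-s_{i+k}^2$, we obtain
\[
\langle d_i-d_{i+k},x_i-x_{i+k}\rangle\ge\frac\eta6s_i^2g_k(f_k)_+-\frac76|p_2-2|\,k\,(s_i^2-s_{i+k}^2).
\]
On the other hand,
\begin{align*}
\psi_{i-1,k}-\psi_{i,k}&=\langle d_i-d_{i+k},x_i-x_{i+k}\rangle+\tfrac12\|d_i-d_{i+k}\|^2,\\
\tfrac12\|d_i-d_{i+k}\|^2&=s_i^2g_k-\tfrac12(s_i^2-s_{i+k}^2).
\end{align*}
Since $\frac76|p_2-2|+\frac12\le2p_2$ and $\eta<1$, these relations give
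\begin{equation}\label{diss}
\psi_{i-1,k}-\psi_{i,k}+2p_2k(s_i^2-s_{i+k}^2)\ge\frac\eta6s_i^2g_k\bigl(2+(f_k)_+\bigr).
\end{equation}

We have $f_K\le D/s_i\le2D/s\le K/2$. Let $k_*\le K$ be the least $k\ge1$ with $f_k\le k/2$. For $1\le k\le k_*$, we have $f_k\ge f_{k-1}-1\ge(k-3)/2$, and so $2+(f_k)_+\ge k/2$. Consequently,
\begin{equation}\label{quarter}
\sum_{k=1}^K\frac{g_k(2+(f_k)_+)}{k^2}\ge\sum_{k=1}^{k_*}\frac{g_k}{2k}\ge\frac{k_*-f_{k_*}}{2k_*}\ge\frac14 .
\end{equation}

Divide \eqref{diss} by $k^2$, and sum over $1\le k\le K$ and over the $L-K$ values of $i$. The terms $\psi$ telescope in $i$, and $\sum_i(s_i^2-s_{i+k}^2)\le ks^2$. By \eqref{quarter} and $s_i\ge s/2$,
\begin{align*}
\frac{\eta s^2}{96}(L-K)&\le\sum_{k=1}^K\frac{\psi_{n-1,k}}{k^2}+2p_2Ks^2\\
&\le\frac12\int_0^\infty\min\Bigl\{s^2,\frac{D^2}{t^2}\Bigr\}\,dt+10p_2Ds=(1+10p_2)Ds .
\end{align*}
Hence $Ls\le(1056\,p_2/\eta+5)D\le MD$.
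\end{proof}

Lemma \ref{block} already gives the rate $O(1/n)$. For summability we need one more estimate, which involves a fixed point.

\begin{lemma}\label{zero}
For each $\beta>0$ there is $\varepsilon=\varepsilon(\beta,p_1,p_2)\in(0,1]$ with the following property. Let $u\in F(T)$ and $s,h>0$, and let $(x,d),(x',d')\in G(T)$ satisfy
\[
\|d\|,\|d'\|\in[s/2,s],\qquad\|x-x'\|\le h,\qquad\langle d,x-u\rangle,\ \langle d',x'-u\rangle\le\varepsilon sh .
\]
Then $\langle d',x-x'\rangle\le\beta sh$.
\end{lemma}

\begin{proof}
The change of variables $(x,d)\mapsto((x-u)/h,d/s)$ in $G(T)$ preserves the maximal monotonicity of $B_{p_1}$ and $B_{p_2}$. So we may assume that $u=0$ and $s=h=1$. Both operators then contain $(0,0)$, and
\[
\langle J^{p_1}d,x\rangle\le2\varepsilon,\qquad\langle J^{p_2}d',x'\rangle\le2\varepsilon .
\]
Let $\tau\in(0,1)$. Lemma \ref{minty}, with $(y,b)=(0,0)$ and $\lambda=1$, gives vectors $e,e'$ of norm at most $\sqrt\varepsilon$ such that
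\[
(\tau x+e,\ \tau J^{p_1}d-e)\in B_{p_1},\qquad(\tau x'+e',\ \tau J^{p_2}d'-e')\in B_{p_2}.
\]
Put $k=(p_2-1)/(p_1-1)>1$. The mapping $c\mapsto\|c\|^{k-1}c$ carries the values of $B_{p_1}$ to those of $B_{p_2}$, and sends $\tau J^{p_1}d$ to $\tau^kJ^{p_2}d$. It is Lipschitz with constant $k2^{k-1}$ on the ball of radius $2$. Monotonicity of $B_{p_2}$ therefore gives
\[
\bigl\langle\tau^kJ^{p_2}d-\tau J^{p_2}d',\ \tau(x-x')\bigr\rangle\ge-C_k\sqrt\varepsilon,
\]
where $C_k$ depends only on $k$. Since $\|d'\|^{2-p_2}\le2^{p_2}$, it follows that
\[
\langle d',x-x'\rangle\le2^{p_2}\bigl(\tau^{k-1}+C_k\tau^{-2}\sqrt\varepsilon\bigr).
\]
Choose first $\tau$ and then $\varepsilon$ so that the right side is at most $\beta$.
\end{proof}

\begin{theorem}\label{main}
Let $T:H\to H$ have a fixed point and satisfy \eqref{fnl} for two exponents $1<p_1<p_2$. Let $x_n=T^nx_0$ and $\rho=\dist(x_0,F(T))$. Then
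\begin{equation}\label{rate}
\|x_{n-1}-x_n\|\le\frac{4400\,p_2(p_2-1)}{p_2-p_1}\cdot\frac\rho n\qquad(n\ge1).
\end{equation}
Moreover, there is a constant $C$ depending only on $p_1$ and $p_2$ such that
\begin{equation}\label{square}
\sum_{n=1}^\infty n\|x_{n-1}-x_n\|^2\le C\rho^2 .
\end{equation}
In particular, $\|x_{n-1}-x_n\|=o(1/n)$.
\end{theorem}

\begin{proof}
Let $u=P_{F(T)}x_0$. By Lemma \ref{orbit}, $s_n\downarrow0$ and the orbit has diameter at most $2\rho$. Put $n_0=1$. As long as $s_{n_m}>0$, let $n_{m+1}$ be the least index $i$ with $s_i<s_{n_m}/2$. The sets $N_m=\{n_m,\dots,n_{m+1}-1\}$ are blocks, and they cover all indices with $s_n>0$. Put $\ell_m=|N_m|\,s_{n_m}$. For $n\in N_m$,
\begin{equation}\label{dyadic}
ns_n\le\sum_{l\le m}|N_l|\,s_{n_m}\le\sum_{l\le m}2^{l-m}\ell_l .
\end{equation}
Lemma \ref{block} gives $\ell_l\le2M\rho$. Hence $ns_n\le4M\rho$, which is \eqref{rate}.

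Next, put $\beta=(5M)^{-2}$ and take $\varepsilon$ from Lemma \ref{zero}. We claim that every block $N=\{n,\dots,n+L-1\}$, with $s=s_n$, satisfies
\begin{equation}\label{drop}
\Delta:=\|x_{n-1}-u\|^2-\|x_{n+L-1}-u\|^2\ge\beta\varepsilon L^2s^2 .
\end{equation}
Suppose not. Call $i\in N$ \emph{good} if $\langle d_i,x_i-u\rangle\le\varepsilon Ls^2$. By \eqref{fejer}, at most $\beta L$ indices of $N$ fail to be good. Also $s^2\le\Delta$, so $1\le\sqrt\beta L$. Let $i$ be the first good index. For $n-1\le k\le i$,
\[
\|x_i-x_k\|\le(\beta L+1)s\le2\sqrt\beta Ls .
\]
For $k\in N$ with $k>i$,
\[
\|x_i-x_k\|^2=\sum_{l=i+1}^k\bigl(2\langle d_l,x_i-x_l\rangle-s_l^2\bigr).
\]
If $l$ is good, then Lemma \ref{zero} with $h=Ls$ gives $\langle d_l,x_i-x_l\rangle\le\beta Ls^2$. For every other $l$, this inner product is at most $Ls^2$. Thus $\|x_i-x_k\|^2\le4\beta L^2s^2$. It follows that $D\le4\sqrt\beta Ls<Ls/M$, contrary to Lemma \ref{block}. This proves \eqref{drop}.

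Summing \eqref{drop} over the blocks $N_m$ gives $\sum_m\ell_m^2\le\rho^2/(\beta\varepsilon)$. By \eqref{dyadic} and the Cauchy--Schwarz inequality,
\[
\sum_nns_n^2\le\sum_m\sum_{l\le m}2^{l-m}\ell_l\ell_m\le2\sum_m\ell_m^2\le\frac{2\rho^2}{\beta\varepsilon}.
\]
This is \eqref{square}. Finally, $n^2s_n^2\le4\sum_{k\ge n/2}ks_k^2\to0$, because $\{s_n\}$ is nonincreasing.
\end{proof}

For $p_1\le p_2$, let $W_n(p_1,p_2)$ be the supremum of $\|T^{n-1}x_0-T^nx_0\|/\dist(x_0,F(T))$ over all $T:H\to H$ with $p_1,p_2\in\I(T)$ and $F(T)\ne\emptyset$, and all $x_0\notin F(T)$.

\begin{corollary}\label{sharp}
Let $\dim H\ge2$ and $1<a<b<\infty$. There are constants $c,C>0$, depending only on $a$ and $b$, such that for $a\le p_1\le p_2\le b$ and $n\ge1$,
\[
\frac{c}{\sqrt n+(p_2-p_1)n}\le W_n(p_1,p_2)\le\frac{C}{\sqrt n+(p_2-p_1)n}.
\]
\end{corollary}

\begin{proof}
The upper bound combines Lemma \ref{orbit} with \eqref{rate}. The lower bound is given by Example \ref{spiral} below.
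\end{proof}

\begin{remark}
Lemma \ref{key} does not follow from the inequalities \eqref{fnl} for the two points involved. The assignment $(2,1)\mapsto(1,1)$, $(0,1)\mapsto(0,0)$ in $\R^2$ satisfies \eqref{fnl} with equality for every $p$. By Zorn's lemma and Lemma \ref{basic}(III), it extends to the plane with any one prescribed exponent. But it violates Lemma \ref{key}, with $a=(1,0)$, $b=(0,1)$ and $x-y=(1,1)$. So no extension admits two exponents, and there is no Kirszbraun-type extension theorem for two exponents at once.
\end{remark}

\begin{remark}
In any space $E$ as above, Lemmas \ref{orbit} and \ref{straight} give $s_n\le\dist(x_0,F(T))/n$ when $\inf\I(T)=1$ and $F(T)\neq\emptyset$. For two arbitrary exponents our proof uses the inner product, and we make no claim outside Hilbert spaces.
\end{remark}

\section{Applications}

\subsection{Variational inclusion problems}

Consider the problem $0\in Bx$ for a maximal monotone operator $B$ in $H$. We use two classical facts from \cite{Bre}. The semigroup generated by $-B$ is given on $\overline{D(B)}$ by $U(t)x=\lim_n(I+\frac tnB)^{-n}x$. The graph of $B$ is sequentially closed in the product of the strong and weak topologies.

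\begin{theorem}\label{ppa}
Let $B$ be maximal monotone with $B^{-1}(0)\ne\emptyset$. Suppose that $J^p\circ B$ is monotone for some $p\in(1,\infty)\setminus\{2\}$. Put
\[
\bar p=\max\{p,2\},\qquad C_p=\frac{4400\,\bar p(\bar p-1)}{|p-2|},\qquad\rho=\dist(x_0,B^{-1}(0)).
\]
\begin{enumerate}[(I)]
\item For every $\mu>0$, the proximal point iterates $x_n=(I+\mu B)^{-1}x_{n-1}$ satisfy $\dist(0,Bx_n)\le C_p\rho/(\mu n)$ and $\dist(0,Bx_n)=o(1/n)$.
\item If $x_0\in\overline{D(B)}$ and $t>0$, then $U(t)x_0\in D(B)$ and $\dist(0,BU(t)x_0)\le C_p\rho/t$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $T=(I+\mu B)^{-1}$ we have $G(T)=\{(x,\mu b):b\in Bx\}$. Hence $2,p\in\I(T)$ and $F(T)=B^{-1}(0)$. Since $d_n/\mu\in Bx_n$, Theorem \ref{main} gives (I).

With $\mu=t/n$, part (I) provides an element of $B\bigl((I+\frac tnB)^{-n}x_0\bigr)$ of norm at most $C_p\rho/t$. A weak cluster point of these elements belongs to $BU(t)x_0$ and satisfies the same bound.
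\end{proof}

For subdifferentials, an estimate of the form (II) is the regularizing effect of Br\'ezis \cite{Bre}. Example \ref{twist} shows that Theorem \ref{ppa} covers operators of a different kind.

\subsection{Split common fixed point problems}

Lemma \ref{straight} shows when the step \eqref{step} reduces to the step for the split feasibility problem.

\begin{corollary}
Let $S:E_2\to E_2$ satisfy $\inf\I(S)=1$ and $Q=F(S)\ne\emptyset$. Then \eqref{step} is unchanged if $S$ is replaced by $P_Q$ and $\gamma_n>0$ by a suitable $\gamma_n'\in(0,\gamma_n]$.
\end{corollary}

\begin{proof}
By Lemma \ref{straight}, $(I-S)Aw_n=\theta(I-P_Q)Aw_n$ for some $\theta\in(0,1]$. Take $\gamma_n'=\theta^{p-1}\gamma_n$.
\end{proof}

In particular, this applies to every $S$ that has a fixed point and is firmly nonexpansive-like regardless of the exponent.

\section{Examples}

Each example is specified by its set $G(T)$. In each case, for some $p$, the operator $B_p$ or its inverse is monotone, continuous and defined everywhere. It is therefore maximal monotone, and Lemma \ref{basic}(III) produces $T$. All formulas are extended by $0$ at the origin, and we write $t=p-1$.

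For $m\ge2$, a continuous mapping of $\R^m$ that is $C^1$ away from the origin is monotone exactly when its derivative has a nonnegative quadratic form there. A planar example extends to any Hilbert space of dimension at least two, with the same exponents, by letting $T$ act as the identity on the orthogonal complement.

\begin{example}[Compact intervals and the lower bound]\label{spiral}
Identify $\R^2$ with $\mathbb C$. Given $1<p_1\le p_2$, put $t_1=p_1-1$, $t_2=p_2-1$ and
\[
\gamma=\frac1{\sqrt{t_1t_2}},\qquad\cos\omega=\frac{\sqrt{t_2}-\sqrt{t_1}}{\sqrt{t_2}+\sqrt{t_1}},\qquad 0<\omega\le\frac\pi2 .
\]
For $\lambda>0$, let $G(T)=\{(z,\lambda e^{i\omega}|z|^{\gamma-1}z):z\in\mathbb C\}$. With $k=\gamma t$, the derivative of $B_p$ in the polar frame is a positive multiple of
\[
\begin{pmatrix}k\cos\omega&-\sin\omega\\k\sin\omega&\cos\omega\end{pmatrix}.
\]
Its quadratic form is nonnegative if and only if $4k\cos^2\omega\ge(k-1)^2\sin^2\omega$. This means $|k-1|/(k+1)\le\cos\omega$, that is, $t_1\le t\le t_2$. Thus $\I(T)=[p_1,p_2]$ and $F(T)=\{0\}$.

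Fix $n$, and take $|x_0|=1$ and $\lambda=1/(2\sqrt n+8n\cos\omega)$. By \eqref{fejer},
\[
1-|x_n|^2\le n(\lambda^2+2\lambda\cos\omega)\le\tfrac12 .
\]
Hence $s_n=\lambda|x_n|^\gamma\ge2^{-\gamma/2}\lambda$. Since $\gamma\le1/t_1$ and $\cos\omega\le(p_2-p_1)/(4t_1)$, this proves the lower bound in Corollary \ref{sharp}. For $p_1=p_2=2$, these are the mappings used by Gu and Yang \cite{GY}.
\end{example}

\begin{example}[The remaining intervals]
Let $k>0$ and $G(T)=\{(z,e^{k\sin\theta}z):z\in\mathbb C\}$, where $\theta=\arg z$. The derivative of $B_p$ in the polar frame is a positive multiple of
\[
\begin{pmatrix}t&tk\cos\theta\\0&1\end{pmatrix}.
\]
Therefore $\I(T)=(1,1+4/k^2]$.

Next, let $k>1$, $h(d)=(d_1^2+k^2d_2^2)^{1/2}$ and $G(T)=\{(\|d\|\nabla h(d),d):d\in\R^2\}$. Regard $h$ on the unit circle as a function of the angle $\theta$. The derivative of $B_p^{-1}\xi=\|\xi\|^{1/t}\nabla h(\xi)$ in the polar frame is a positive multiple of
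\[
\begin{pmatrix}h/t&0\\h'/t&h+h''\end{pmatrix},\qquad\text{where }\ h+h''=\frac{k^2}{h^3},\quad hh'=(k^2-1)\sin\theta\cos\theta .
\]
Monotonicity is equivalent to $(hh')^2\le4tk^2$ for all $\theta$. Therefore $\I(T)=[1+(k-k^{-1})^2/16,\infty)$.

Together with Example \ref{spiral}, $T=I$ and $T=2I$, these mappings realize every interval allowed by Lemma \ref{basic}(I).
\end{example}

\begin{example}[Two exponents without a sector condition]\label{twist}
In $\R^3$, let $e_3=(0,0,1)$ and
\[
h(d)=\bigl((d_1^2+d_2^2)^2+d_3^4\bigr)^{1/4},\qquad V(d)=\|d\|\nabla h(d)+e_3\times d,
\]
and put $G(T)=\{(V(d),d):d\in\R^3\}$. Then $B_p^{-1}\xi=\|\xi\|^{1/t}V(\xi/\|\xi\|)$. By homogeneity, it suffices to examine its derivative at a unit vector $\xi=(r\cos\theta,r\sin\theta,\zeta)$. In the radial, meridional and azimuthal coordinates $(w_0,w_1,w_2)$, the quadratic form is
\[
\frac htw_0^2+\frac{r\zeta(r^2-\zeta^2)}{th^3}w_0w_1+\frac{(1-t)r}{t}w_0w_2+\frac{3r^2\zeta^2}{h^7}w_1^2+\frac{r^2}{h^3}w_2^2,
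\]
where $h=h(\xi)\le1$. Completing the squares in $w_1$ and $w_2$ bounds it below by
\[
\frac{hw_0^2}{4t^2}\Bigl(4t-\frac{(r^2-\zeta^2)^2}3-(1-t)^2h^2\Bigr)\ge\frac{hw_0^2}{4t^2}\Bigl(4t-\frac13-(1-t)^2\Bigr).
\]
This is nonnegative for $1/4\le t\le5$. Hence $[5/4,6]\subset\I(T)$, and Theorem \ref{ppa} applies to $B=V^{-1}$.

On the plane $e_3^\perp$, however, the derivative $V'(e_3)$ is the rotation $w\mapsto e_3\times w$ through a right angle. Recall from \cite{BB} that an operator is \emph{angle-bounded} if, for some $\sigma$,
\[
\langle a-c,z-y\rangle\le\sigma\langle a-b,x-y\rangle
\]
for all points $(x,a),(y,b),(z,c)$ of its graph. Subdifferentials have this property, and it passes to inverses and to derivatives. It fails for a rotation through a right angle, for which the right side vanishes identically and the left side takes positive values. Thus $B$ is neither a subdifferential nor angle-bounded, yet its proximal point iterates have residual $o(1/n)$.
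\end{example}

\end{document}
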